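\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks[1]

\title{Unscaled L-BFGS on nonsmooth convex functions:\\
failure for every memory size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asl and Overton recently proved that removing the scaling makes memoryless BFGS succeed on $a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)}$. We show that, once the smooth part has curvature, neither removing the scaling nor increasing the memory $m$ guarantees success.

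For every $m$, unscaled L-BFGS-$m$ with the standard bracketing line search can converge to a nonoptimal point of one absolute value plus a strongly convex quadratic. In fact, every such function of at least $m+2$ variables becomes a counterexample after a linear change of variables, as does every lasso problem whose matrix has rank at least $m+2$.

Failure can also be stable. For every $m$ we construct a strongly convex function, nonsmooth in only two variables, on which the method fails from an open set of starting points, with the exact line search and with every sufficiently accurate Armijo--Wolfe line search. Full BFGS is known to minimize this function.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Asl and Overton~\cite{AO2021,AO2026} compared the scaled and unscaled forms of L-BFGS-1 on the function
\begin{equation}
 f(x)=a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)},\qquad a\ge\sqrt{n-1}.
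 \label{eq:model}
\end{equation}
With the standard bracketing line search, the scaled method converges to a nonoptimal point whenever $a\ge\sqrt{3(n-1)}$. The unscaled method detects that $f$ is unbounded below for every $a$ and every Armijo--Wolfe line search~\cite[Theorem~3.1]{AO2026}.

Behind these results is the question, raised in~\cite[Section~5]{AO2021}, of whether scaling should be avoided on nonsmooth problems. Since one correction pair suffices for the one kink in~\eqref{eq:model}, one might hope that unscaled L-BFGS-$m$ is reliable whenever $m$ is large compared with the number of directions in which $f$ is nonsmooth. We prove that this is false, even for strongly convex functions.

Section~\ref{sec:kink} treats a single kink and the bracketing line search. We take any convex function that is locally an absolute value plus a smooth function, and any point of the kink that satisfies a nondegeneracy condition and has $m$ directions of positive curvature. In suitable coordinates, this nonoptimal point is the limit of a run of unscaled L-BFGS-$m$. In particular, adding a convex quadratic form to~\eqref{eq:model} can cause failure for any given $m$.

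Section~\ref{sec:open} shows that with two nonsmooth variables, failure needs neither a special starting point nor specially chosen steplengths. It occurs from an open set, for every sufficiently accurate line search.

The mechanism is the same in both cases. Near a kink, the natural steps have size $\delta$ across the kink and $\sqrt\delta$ along it. On this scale a fixed initial matrix becomes infinitely large across the kink as $\delta\to0$. L-BFGS then degenerates into a conjugate direction method, whose motion along the kink is confined to the span of the stored steps. In effect it minimizes $f$ over an affine subspace of dimension $m+1$.

These results separate L-BFGS from full BFGS. Xie~\cite[Theorem~4]{Xie2026} proved that every infinite Armijo--Wolfe run of full BFGS converges to the unique minimizer $x_*$ of a coercive function $h(x)+\psi(x-x_*)$, if $h$ is convex with locally Lipschitz gradient and $\psi$ is convex and positively homogeneous. The functions in Corollary~\ref{cor:quadratic}(i) and Theorem~\ref{thm:open} have this form.

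Numerical breakdown of unscaled L-BFGS-1 was reported in~\cite{AO2020}. For full BFGS, polyhedral counterexamples were given by Lewis and Overton~\cite{LO2008}, with exact line searches and selected subgradients, and by Xie~\cite{Xie2026}, at a corner where the affine hull of the active gradients contains zero. At our limit points this affine hull does not contain zero, and $f$ is differentiable at every iterate. The smooth counterexamples in~\cite{Dai2002,Diao2026,Mas2014} are nonconvex.

We borrow several ideas from this literature. Self-similar sequences of conjugate steps, and the recovery of a quasi-Newton matrix from such steps, appear in~\cite{Dai2002,Mas2014}. Xie perturbs a self-similar orbit by a stable manifold argument. The planar spiral in Section~\ref{sec:open} is modeled on the one in~\cite{LO2008}.

Our results have two limitations. The coordinates are chosen by the proofs and are badly conditioned. Also, we do not prove that the bracketing search fails from a set of positive measure.

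\subsection{Unscaled L-BFGS-$m$}

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k=-t_kH_kg_k$ and $y_k=g_{k+1}-g_k$. With $V_j=I-y_js_j^T/s_j^Ty_j$ and $k_0=\max(0,k-m)$, the L-BFGS-$m$ matrix is~\cite[Section~7.2]{NW2006}
\begin{equation}
 H_k=W_k^TH^0W_k+R_k,\qquad W_k=V_{k_0}\cdots V_{k-1},
 \label{eq:update}
\end{equation}
where $W_0=I$ and
\[
 R_k=\sum_{j=k_0}^{k-1}(V_{j+1}\cdots V_{k-1})^T\,
 \frac{s_js_j^T}{s_j^Ty_j}\,(V_{j+1}\cdots V_{k-1}).
\]
The unscaled method has $H^0=I$.

It is convenient to allow any fixed symmetric positive definite $H^0$. For $\beta>0$ and $L$ invertible, the substitution $x=L\tilde x+\bar x$ identifies runs on $f$ with runs on $\beta^{-1}f(L\tilde x+\bar x)$, with the same steplengths, provided that
\begin{equation}
 H^0=\beta^{-1}L\tilde H^0L^T.
 \label{eq:invariance}
\end{equation}
Thus a run with initial matrix $H^0=LL^T$ is an unscaled run on $f\circ L$.

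\subsection{Line search conditions and basic facts}

For $0<c_1<c_2<1$, the Armijo and Wolfe conditions are
\begin{align}
 f(x_{k+1})&\le f(x_k)+c_1g_k^Ts_k,\label{eq:armijo}\\
 g_{k+1}\text{ exists and }g_{k+1}^Ts_k&\ge c_2g_k^Ts_k.\label{eq:wolfe}
\end{align}
The bracketing search of~\cite{LO2013}, stated in~\cite[Algorithm~2]{AO2021}, begins with $t=1$ and halves $t$ as long as~\eqref{eq:armijo} fails. For convex $f$, the steps satisfying~\eqref{eq:armijo} form an interval starting at zero. Hence the search returns $t=2^{-j}$, $j\ge0$, whenever $t$ satisfies both conditions and $2t$ violates~\eqref{eq:armijo}.

Call a list of consecutive pairs $(s_j,y_j)$ with $s_j^Ty_j>0$ \emph{conjugate} if $y_i^Ts_j=0$ whenever $i<j$.

\begin{lemma}
\label{lem:conjugate}
\begin{enumerate}
\item[(a)] If the pairs defining $W_k$ are conjugate, then $W_k^T$ is the projection along the span of their $s_j$ onto the orthogonal complement of their $y_j$.
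\item[(b)] Let $i<l\le i+m$. If $s_k$ lies in the range of $W_k^T$ for $i<k\le l$, then $y_i^Ts_k=0$ for these $k$.
\item[(c)] Suppose that pairs $0,\ldots,m$ are conjugate, and that $g_k^Ts_k<0$ for $0\le k\le m$. Put $w_k=W_kg_k$. Then the matrix $(w_k^Ts_j)_{k,j=0}^m$ is upper triangular and nonsingular. There is a positive semidefinite $K$, depending continuously on the data, with range $\operatorname{span}(s_0,\ldots,s_m)$ and
\begin{equation}
 W_k^TKw_k=-s_k,\qquad 0\le k\le m.
 \label{eq:realize}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $V_j^T$ annihilates $s_j$ and fixes vectors orthogonal to $y_j$. In (a), therefore, $W_k^T$ vanishes on the first subspace and is the identity on the second. They are complementary because $(y_i^Ts_j)$ is triangular with positive diagonal.

Similarly, $V_j$ annihilates $y_j$ and fixes vectors orthogonal to $s_j$. If $y_i$ is orthogonal to $s_{i+1},\ldots,s_{k-1}$, then $W_ky_i=0$. This gives (b) by induction.

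For (c), part (a) shows that $w_k^Ts_j=0$ for $j<k$ and $w_k^Ts_k=g_k^Ts_k$. Let $w_0^*,\ldots,w_m^*$ be the basis of $\operatorname{span}(s_0,\ldots,s_m)$ dual to $w_0,\ldots,w_m$. By triangularity, $(g_k^Ts_k)w_k^*-s_k$ is a combination of $s_0,\ldots,s_{k-1}$. Hence $K=-\sum_k(g_k^Ts_k)w_k^*w_k^{*T}$ satisfies~\eqref{eq:realize}.
\end{proof}

\section{Failure of unscaled L-BFGS-$m$ at a single kink}
\label{sec:kink}

\begin{theorem}
\label{thm:kink}
Let $m\ge1$ and $0<c_1<c_2<1$. Let $f:\R^n\to\R$ be convex, and suppose that near a point $\bar x$,
\[
 f(x)=\abs{c^T(x-\bar x)}+h(x),\qquad h\in C^3.
\]
Assume that $c$ and $\nabla h(\bar x)$ are linearly independent, and that the quadratic form $\nabla^2h(\bar x)$ has rank at least $m$ on their orthogonal complement.

Then there are a positive definite $H^0$ and a point $x_0$, as close to $\bar x$ as desired, for which L-BFGS-$m$ with the bracketing line search is well defined and converges to the nonoptimal point $\bar x$.
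\end{theorem}

\begin{proof}
The point $\bar x$ is not optimal because $0\notin\partial f(\bar x)=\nabla h(\bar x)+[-1,1]c$. We first construct a run with prescribed steplengths and then show that the line search returns them.

\step{Step 1: a local model.}
Assume that $\bar x=0$ and $f(0)=0$. Choose linear coordinates $x=(u,\xi,\zeta)\in\R\times\R^{n-2}\times\R$ with $u=c^Tx$ and $\zeta=\nabla h(0)^Tx$, such that the $\xi\xi$ block of $\nabla^2h(0)$ is $A=\diag(I_{m'},0)$, $m'\ge m$. The subscripts $u,\xi,\zeta$ will denote blocks, and $e_u,e_\zeta$ coordinate vectors. Put
\[
 F(x)=\abs u+\tfrac12\xi^TA\xi+\zeta,\qquad
 D_\sigma=\diag(\sigma^2,\sigma I,\sigma^2),\qquad
 f_\sigma(x)=\sigma^{-2}f(D_\sigma x).
\]
For $0<\sigma\le1$ and $D_\sigma x$ near zero, Taylor's theorem gives
\begin{equation}
 (f_\sigma-F)(x)=O\bigl(\sigma(1+\norm x)^3\bigr),\qquad
 \nabla(f_\sigma-F)(x)=O\bigl(\sigma(1+\norm x)^2\bigr).
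 \label{eq:taylor}
\end{equation}
By~\eqref{eq:invariance}, it suffices to find a run on $f_\sigma$ that converges to zero.

\step{Step 2: a self-similar sequence.}
For $0<\rho<1$, let $\Lambda$ be the largest eigenvalue of $C=(\rho^{\abs{i-j}})_{i,j=0}^m$. By Perron's theorem it is simple and has a positive eigenvector. Therefore $\Lambda I-C$ is the Gram matrix of vectors $b_0,\ldots,b_m\in\R^m$, any $m$ of which form a basis. Since this matrix is Toeplitz, there is an orthogonal $Q$ with $Qb_j=b_{j+1}$ for $j<m$. With $b=b_0$,
\[
 \norm b^2=\Lambda-1\le\frac{2\rho}{1-\rho},\qquad
 b^TQ^jb=-\rho^j\quad(1\le j\le m).
\]
Identify $\R^m$ with the first $m$ coordinates of $\xi$ and extend $Q$ by the identity. Define
\[
 T=\diag(-\rho^2,-\rho Q,\rho^2),\qquad
 s_k^*=T^k(-\tfrac12,b,0),\qquad x_k^*=(T-I)^{-1}s_k^*.
\]
Then $F(Tx)=\rho^2F(x)$, $x_{k+1}^*-x_k^*=s_k^*$, and the $u$ component of $x_k^*$ is $(-\rho^2)^k/(2+2\rho^2)$.

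Let $g_k^*=\nabla F(x_k^*)$ and $y_k^*=g_{k+1}^*-g_k^*$. We have $y_0^*=(-2,b,0)$, so
\begin{equation}
 y_0^{*T}s_0^*=\Lambda,\qquad
 y_0^{*T}s_j^*=(-\rho^2)^j+(-\rho)^jb^TQ^jb=0\quad(1\le j\le m).
 \label{eq:starconj}
\end{equation}
By self-similarity, any $m+1$ consecutive pairs are conjugate.

As $\rho\to0$, we have $x_0^*\to e_u/2$ and $s_0^*\to-e_u/2$, so $g_0^{*T}s_0^*\to-1/2$ and $g_1^{*T}s_0^*\to1/2$. We can therefore fix $\rho$, a negative power of two, such that
\begin{equation}
 \begin{gathered}
 g_0^{*T}s_0^*<0<g_1^{*T}s_0^*,\qquad
 F(x_0^*+s_0^*)<F(x_0^*)+c_1g_0^{*T}s_0^*,\\
 F(x_0^*+2s_0^*)>F(x_0^*)+2c_1g_0^{*T}s_0^*.
 \end{gathered}
 \label{eq:strict}
\end{equation}

\step{Step 3: the limiting iteration.}
For a list $Z=(z_0,\ldots,z_m)$ near $Z^0=(x_0^*,\ldots,x_m^*)$, form $W=V_0\cdots V_{m-1}$ from its steps and the gradients of $F$. For small $\epsilon\ge0$ define
\[
 \Phi_\epsilon(Z)=T^{-1}\bigl(z_1,\ldots,z_m,\;
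 z_m-W^TP_\epsilon W\nabla F(z_m)\bigr),\qquad
 P_\epsilon=\diag(p(\epsilon),0,\epsilon),
\]
where $T^{-1}$ acts on each entry. We choose a smooth $p(\epsilon)>0$ so that $\Phi_\epsilon$ has a fixed point $Z^\epsilon=Z^0+O(\epsilon)$.

Let $\chi$ be the monic characteristic polynomial of $-\rho Q$ on $\R^m$. Its roots have modulus $\rho$, so $\chi(\pm\rho^2)\ne0$. Put
\[
 s=\bigl(-\tfrac12,\,b,\,-\epsilon/\chi(\rho^2)\bigr),\qquad
 Z^\epsilon=\bigl(T^j(T-I)^{-1}s\bigr)_{j=0}^m.
\]
The gradients and the relations~\eqref{eq:starconj} do not depend on $\epsilon$. Lemma~\ref{lem:conjugate}(a) and the Cayley--Hamilton theorem give
\begin{equation}
 T^ms=W^T\chi(T)s=-W^T\bigl(\tfrac12\chi(-\rho^2),\,0,\,\epsilon\bigr).
 \label{eq:nextstep}
\end{equation}
The vector $w=Wg_m^*$ has $w_\zeta=1$, because the $y_j^*$ have no $\zeta$ component. At $\epsilon=0$, multiplying~\eqref{eq:nextstep} by $g_m^{*T}$ shows that $w_u\chi(-\rho^2)=-2g_m^{*T}s_m^*>0$. Hence $p(\epsilon)=\chi(-\rho^2)/(2w_u)$ is smooth and positive for small $\epsilon$. With this choice, \eqref{eq:nextstep} says that $\Phi_\epsilon(Z^\epsilon)=Z^\epsilon$.

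The map $\Phi_\epsilon(Z)$ is smooth near $\epsilon=0$, $Z=Z^0$. Let $M$ be the derivative of $\Phi_0$ at $Z^0$.

\step{Step 4: the first $m+1$ iterations.}
Let $\pi$ range over a small closed ball about zero in $(\R^n)^{m+1}$, and set
\[
 (z_1,\ldots,z_{m+1})=T\,\Phi_0^m(Z^0+\pi).
\]
We construct $H^0$ and $x_0$ so that the run passes close to these points. Bars will denote quantities computed from the $z_j$ and $F$. By Lemma~\ref{lem:conjugate}(b), the pairs $(\bar s_j,\bar y_j)$, $1\le j\le m$, are conjugate.

The $\xi$ components of $s_1^*,\ldots,s_m^*$ form a basis of $\R^m$. Hence there is a unique $\eta\in\R^m$, continuous in $\pi$, such that $\bar y_0=(-2,\eta,0)$ is orthogonal to $\bar s_1,\ldots,\bar s_m$. Put $\bar s_0=-e_u$ and $\bar g_0=\bar g_1-\bar y_0$. Then $(\bar g_0)_u=1$, and Lemma~\ref{lem:conjugate}(c) supplies a matrix $K$, which we modify twice.

First, let $\Pi$ be the orthogonal projector onto $\{\bar w_0,\ldots,\bar w_m\}^\perp$. Adding a positive multiple of $\Pi$ to $K$ preserves~\eqref{eq:realize} and makes $K$ positive definite. At $\pi=0$, the vector $e_\zeta$ is orthogonal to all the $\bar s_j$, so it is not a combination of the $\bar w_j$. Thus $\Pi_{\zeta\zeta}>0$ for small $\pi$. We choose the multiple so that $K_{\zeta\zeta}$ equals a large constant $\kappa$, independent of $\pi$.

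Second, for $1\le k\le m$ we have $e_u^T\bar w_k=0$ and $\bar W_k^Te_u=0$. So~\eqref{eq:realize} for these $k$ does not involve the $u$ row and column of $K$. We redefine them, symmetrically, so that
\[
 K_{uu}=K_{u\zeta}=0,\qquad (K\bar g_0)_\xi=-\eta.
\]

Now let $\lambda$ be a small power of two, and put $\sigma=\lambda^4$, $\epsilon=\kappa\lambda$ and $p=p(\epsilon)$. Apply L-BFGS-$m$ to $f_\sigma$ with
\begin{equation}
 \begin{gathered}
 H^0=\lambda^{-3}P,\qquad P=p\,e_ue_u^T+\lambda K,\qquad
 x_0=z_1+K\bar g_0+(p/\lambda)e_u,\\
 t_0=\cdots=t_m=\lambda^2,\qquad t_{m+k}=\lambda^3\rho^{2k}\quad(k\ge1).
 \end{gathered}
 \label{eq:data}
\end{equation}
The $(\xi,\zeta)$ block of $K$ is positive definite, and its Schur complement in $P$ is $p-O(\lambda)$. Thus $H^0$ is positive definite. All estimates below are uniform in $\pi$.

By construction $\nabla F(x_0)=\bar g_0$, so $g_0=\bar g_0+O(\lambda^2)$ by~\eqref{eq:taylor}. Consequently
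\[
 x_1=z_1+O(\lambda),\qquad s_0=-(p/\lambda)e_u+O(1),\qquad
 V_0=\bar V_0+O(\lambda).
\]
The last estimate holds because $V_0$ does not depend on the length of $s_0$.

Suppose that $x_j=z_j+O(\lambda)$ for $1\le j\le k$, where $k\le m$. Then $W_k=\bar W_k+O(\lambda)$, $W_k^Te_u=O(\lambda)$ and $R_k=O(1/\lambda)$. Hence
\[
 t_kH_k=\frac p\lambda(W_k^Te_u)(W_k^Te_u)^T+W_k^TKW_k+\lambda^2R_k
       =\bar W_k^TK\bar W_k+O(\lambda),
\]
and~\eqref{eq:realize} gives $x_{k+1}=z_{k+1}+O(\lambda)$. Define
\[
 Z_k=T^{-k}(x_k,\ldots,x_{k+m}),\qquad\delta_k=Z_k-Z^\epsilon.
\]
We have proved that
\begin{equation}
 \delta_1=M^m\pi+r_0(\pi),\qquad r_0(\pi)=O(\norm\pi^2+\lambda).
 \label{eq:initial}
\end{equation}

\step{Step 5: the remaining iterations.}
For $k\ge1$, express iteration $m+k$ in the variables $\tilde x=T^{-k}x$, with objective $\rho^{-2k}f_\sigma(T^k\tilde x)$. The matrix $T$ is $D_\rho$ times an orthogonal symmetry of $F$. By~\eqref{eq:taylor}, this objective and its gradient therefore differ from those of $F$ by $O(\sigma\rho^k)$ on bounded sets.

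By~\eqref{eq:invariance} and~\eqref{eq:data},
\[
 t_{m+k}\tilde H^0=S^kP(S^k)^T=P_\epsilon+O(\lambda\rho^k),\qquad
 S=\rho^2T^{-1}=\diag(-1,-\rho Q^T,1).
\]
The term $R_{m+k}$ contributes $O(\lambda^3\rho^{2k})$ to the step. Thus $Z_{k+1}=\Phi_\epsilon(Z_k)+O(\lambda\rho^k)$ whenever $Z_k$ lies in a fixed neighborhood of $Z^0$. That is,
\begin{equation}
 \delta_{k+1}=M\delta_k+r_k(\delta_k,\pi),\qquad
 r_k(\delta,\pi)=O(\norm\delta^2+\lambda\norm\delta+\lambda\rho^k).
 \label{eq:tail}
\end{equation}
The functions $r_k$ are continuous, and the constants do not depend on $k$ or $\lambda$.

We solve~\eqref{eq:initial}--\eqref{eq:tail} by the Lyapunov--Perron method. Choose $\theta\in(\rho,1)$ that is not the modulus of an eigenvalue of $M$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors for the eigenvalues of modulus less than and greater than $\theta$. Note that $M$ is invertible on the range of $\Pi_+$. The set
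\[
 \mathcal S=\{(\pi,\delta_1,\delta_2,\ldots):
 \norm\pi\le\lambda^{2/3},\ \norm{\delta_k}\le\lambda^{2/3}\theta^k\}
\]
is convex, and compact in the product topology. On $\mathcal S$ we have $r_j=O(\lambda\theta^j)$ for all $j\ge0$. Therefore
\[
 \pi'=-\sum_{j\ge0}M^{-m-j}\Pi_+r_j,\qquad
 \delta_k'=\sum_{j=0}^{k-1}M^{k-1-j}\Pi_-r_j-\sum_{j\ge k}M^{k-1-j}\Pi_+r_j
\]
satisfy $\pi'=O(\lambda)$ and $\delta_k'=O(\lambda\theta^k)$, and the series converge uniformly on $\mathcal S$.

For small $\lambda$, these formulas map $\mathcal S$ continuously into itself. The Schauder--Tychonoff theorem gives a fixed point, and substitution shows that it satisfies~\eqref{eq:initial}--\eqref{eq:tail}. For this $\pi$, the run~\eqref{eq:data} has $Z_k=Z^0+O(\lambda^{2/3})$ for all $k\ge1$. Hence $x_k\to0$, and no iterate lies on the kink.

\step{Step 6: the line search.}
Every $t_k$ is a negative power of two. For $k\ge1$, the points $T^{-k}x_k$ and $T^{-k}x_{k+1}$ are within $O(\lambda^{2/3})$ of $x_0^*$ and $x_1^*$. So the strict inequalities~\eqref{eq:strict} hold for $f_\sigma$ at iteration $k$ if $\lambda$ is small.

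They also hold for $k=0$. Indeed, $f_\sigma(x_1)=O(1)$, while each of $f_\sigma(x_0)$, $f_\sigma(x_0+2s_0)$, $-g_0^Ts_0$ and $g_1^Ts_0$ equals $p/\lambda+O(1)$.

Thus the bracketing search returns $t_k$ at every iteration. Finally, the starting point in the original variables is $D_\sigma x_0$, which tends to zero with $\lambda$.
\end{proof}

\begin{corollary}
\label{cor:quadratic}
Let $m\ge1$, $n\ge m+2$ and $0<c_1<c_2<1$. Each of the following classes contains a function on which unscaled L-BFGS-$m$, with the bracketing line search, converges from some starting point to a nonoptimal point:
\begin{enumerate}
\item[(i)] $a\abs{x^{(1)}}+\frac12x^TAx$, with $a>0$ and $A$ positive definite;
\item[(ii)] the function~\eqref{eq:model} plus $\frac12x^TAx$, with $A$ positive semidefinite.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply the theorem to $\abs{x^{(1)}}+\frac12\norm x^2$ at the second coordinate vector. Then use~\eqref{eq:invariance} with the lower triangular Cholesky factor of $H^0$.

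For (ii), apply the proof to $f=f_\sigma=F$, with $A=I$, and write $H^0=LL^T$. Since $P_{u\zeta}=0$, the vectors $L^Te_u$ and $L^Te_\zeta$ are orthogonal. After multiplying $L$ on the right by an orthogonal matrix, they equal $\alpha(a,0,\ldots,0)$ and $\alpha(0,1,\ldots,1)$ for some $\alpha>0$. Here $a^2=(n-1)p/\epsilon\ge n-1$. The function $\alpha^{-2}F(\alpha Lx)$ has the required form, and its initial matrix is $I$.
\end{proof}

Theorem~\ref{thm:kink} requires only local structure. For example, consider a lasso objective $\frac12\norm{Bx-b}^2+a\norm x_1$ with $a>0$ and $\operatorname{rank}B\ge m+2$. The hypotheses hold at almost every point of each coordinate hyperplane, because restricting $B$ to a subspace of codimension two lowers its rank by at most two.

\section{Failure from an open set of starting points}
\label{sec:open}

We now replace~\eqref{eq:wolfe} by the strong Wolfe condition
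\begin{equation}
 g_{k+1}\text{ exists and }\abs{g_{k+1}^Ts_k}\le c_2\abs{g_k^Ts_k}.
 \label{eq:strong}
\end{equation}

\begin{theorem}
\label{thm:open}
Let $m\ge1$ and $n=m+2$. There are a nonempty open set $\Omega\subset\R^n$, a number $\bar c>0$ and a function
\[
 f(x)=\psi(x^{(1)},x^{(2)})+h(x)
\]
with the following properties. The function $\psi$ is convex and positively homogeneous, and is positive and $C^\infty$ away from zero. The function $h$ is a strongly convex quadratic, and the minimizer of $f$ has $x^{(1)}=x^{(2)}=0$.

If $0<c_1<c_2\le\bar c$ and $x_0\in\Omega$, then unscaled L-BFGS-$m$, with any line search satisfying~\eqref{eq:armijo} and~\eqref{eq:strong}, is well defined and converges to a nonoptimal point. The exact minimizer along the search direction is always an acceptable step.
\end{theorem}

\begin{proof}
Steps 1--3 construct an attracting orbit of a conjugate direction iteration in $\R^{m+1}$. Steps 4 and 5 add one variable and show that this orbit traps L-BFGS-$m$. The notation of the proof of Theorem~\ref{thm:kink} is not retained.

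\step{Step 1: a planar spiral.}
Extend the lists
\begin{align*}
 (v_0,\ldots,v_5)&=\bigl((1,0),(0,1),(-1,1),(-1,0),(0,-2),(1,-2)\bigr),\\
 (\mu_0,\ldots,\mu_5)&=(1,1,2,1,1,\tfrac12)
\end{align*}
with period six. The $v_i$ are the successive vertices of a convex hexagon with zero in its interior, and
\begin{equation}
 v_{i+2}=\mu_i(v_{i+1}-v_i).
 \label{eq:hexagon}
\end{equation}
Let $\kappa_i=1-\delta$ for even $i$ and $\kappa_i=\delta$ for odd $i$, and consider the recurrence
\begin{equation}
 a_{i+2}=\frac{\mu_i}{\mu_{i+1}}\bigl(\kappa_{i+1}a_{i+1}+(1-\kappa_i)a_i\bigr).
 \label{eq:phase}
\end{equation}
At $\delta=0$, the even terms it generates vanish, and the odd terms are then multiplied by $\frac12\cdot1\cdot\frac12$ in each period. So its period matrix has spectral radius $1/4$. Fix $\delta\in(0,1)$ small enough that all solutions of~\eqref{eq:phase} still decay geometrically.

Put $\kappa=\kappa_0\cdots\kappa_5$, $\phi_0=1$ and $\phi_{i+1}=\kappa_i\phi_i$. Define $\bar u_i\in\R^2$ by $v_i^T\bar u_i=\phi_i$ and $v_{i+1}^T\bar u_i=\phi_{i+1}$, so that $\bar u_{i+6}=\kappa\bar u_i$. By~\eqref{eq:hexagon}, $v_{i-1}^T\bar u_i=\phi_i-\phi_{i+1}/\mu_{i-1}<\phi_i$. Hence $v_i$ is the unique maximizer of $v^T\bar u_i$ over the hexagon. Set
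\[
 \Delta_i=\bar u_{i+1}-\bar u_i,\qquad \tau_i=-v_i^T\Delta_i>0,\qquad
 q_i=v_{i+1}-\kappa_iv_i.
\]
Then $q_i^T\bar u_i=0$ and $v_{i+1}^T\Delta_i=(v_i-v_{i-1})^T\Delta_i=0$, which gives
\begin{equation}
 q_{i-1}^T\Delta_i=-(1-\kappa_{i-1})\tau_i,\qquad
 q_i^T\Delta_i=\kappa_i\tau_i,\qquad
 q_{i+1}^T\Delta_i=\mu_i\tau_i.
 \label{eq:table}
\end{equation}

Each edge direction of the hexagon lies strictly between the directions of the supporting lines, with normals $\bar u_i$ and $\bar u_{i+1}$, at its endpoints. We can therefore pass a smooth closed convex curve of positive curvature through the $v_i$, with outer normals $\bar u_i$ and arbitrary positive curvatures at these six points. Its support function $\psi_0$ satisfies
\[
 \nabla\psi_0(\bar u_i)=v_i,\qquad \nabla^2\psi_0(\bar u_i)=h_iq_iq_i^T,
\]
where $h_0,\ldots,h_5>0$ are at our disposal and $h_{i+6}=h_i/\kappa$.

For $j=0,2,4$, let $G_j\in C_c^\infty(\R)$ satisfy $\abs{G_j''}\le h_j/2$. For small $\gamma>0$ put
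\[
 \psi(u)=\psi_0(u)+\gamma^2\sum_{j=0,2,4}\frac{v_j^Tu}{\phi_j}\,
 G_j\Bigl(\frac{\phi_j\,q_j^Tu}{\gamma\,v_j^Tu}\Bigr),
\]
where a term is zero if $v_j^Tu\le0$. Term $j$ is supported in a cone of angle $O(\gamma)$ about $\bar u_j$. On the section $v_j^Tu=\phi_j$ of this cone, $\nabla^2\psi=(h_j+G_j'')q_jq_j^T+O(\gamma)$. By homogeneity this Hessian has rank at most one, and its trace is positive. So $\psi$ is convex, and it is positive away from zero. Moreover,
\begin{equation}
 \nabla\psi(\bar u_i+\gamma\hat u)=v_i+\gamma a\,q_i+O(\gamma^2),
 \qquad a=A_i(q_i^T\hat u).
 \label{eq:gradpsi}
\end{equation}
Here $A_i(z)=h_iz+G_i'(z)$ for $0\le i\le5$, with $G_i=0$ for odd $i$, and $A_{i+6}(\kappa z)=A_i(z)$. The left side of~\eqref{eq:gradpsi} extends smoothly in $(\hat u,\gamma)$ to $\gamma=0$.

\step{Step 2: conjugate directions in $\R^{m+1}$.}
Let $r=m-1$ and $\xi\in\R^r$. For $\psi(u)+\frac12\norm\xi^2$, consider the iteration whose nonzero steps satisfy
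\begin{equation}
 y_l^Ts_k=0\quad(k-m\le l<k),\qquad g_{k+1}^Ts_k=0.
 \label{eq:cd}
\end{equation}
We seek solutions made of cycles of $m+1$ steps, indexed by even $j$. Cycle $j$ has $r$ \emph{short} steps near $\bar u_j$, followed by the \emph{long} steps $i=j,j+1$. Long step $i$ goes from near $\bar u_i$ to near $\bar u_{i+1}$. If $m=1$, the variable $\xi$ and the short steps are absent.

Write an iterate near $\bar u_i$ as $(\bar u_i+\gamma\hat u,\sqrt\gamma\,\hat\xi)$. After division by $\gamma$, each equation in~\eqref{eq:cd} is smooth in the hatted variables and in $\gamma$, including at $\gamma=0$. We solve the equations at $\gamma=0$.

Let $(\hat s_u,\hat s_\xi)$ be the change in $(\hat u,\hat\xi)$ over the new step, and let $\hat s_\xi'$ be the change in $\hat\xi$ over an earlier step. The $m$ predecessors of a short step in cycle $j$ are $r-1$ short steps and the long steps $i=j-2,j-1$. The equations for these two kinds of predecessor, and the line search equation, are respectively
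\begin{equation}
 \hat s_\xi'^{\,T}\hat s_\xi=0,\qquad
 (v_{i+1}-v_i)^T\hat s_u+\hat s_\xi'^{\,T}\hat s_\xi=0,\qquad
 v_j^T\hat s_u+\hat\xi_{\rm new}^T\hat s_\xi=0.
 \label{eq:short}
\end{equation}
By the first equation, the short steps move $\hat\xi$ along the same $r$ orthogonal axes in every cycle. Take these as coordinate axes, and consider one coordinate of $\hat\xi$.

In the corresponding short step of cycle $j$, let $\sigma_j$ be the change in this coordinate, $\ell_j$ the change in $q_j^T\hat u$, and $\chi_j\ell_j$ the change in $a$. Thus $\chi_j$ is a divided difference of $A_j$. The long steps $i=j,j+1$ are conjugate to this step, so they change the coordinate by
\[
 (q_j^T\Delta_i)B_j,\qquad\text{where }B_j=-\chi_j\ell_j/\sigma_j.
\]

Define $\nu_j\in\R^2$ by $(v_{i+1}-v_i)^T\nu_j=q_{j-2}^T\Delta_i$ for $i=j-2,j-1$. By~\eqref{eq:hexagon} and~\eqref{eq:table},
\[
 v_j^T\nu_j=\mu_{j-2}\kappa_{j-2}\tau_{j-2}>0,\qquad
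 v_{j+1}^T\nu_j<0,\qquad\text{so}\qquad d_j:=-q_j^T\nu_j>0.
\]
The second equation in~\eqref{eq:short} gives $\hat s_u=-\sigma_jB_{j-2}\nu_j$. The third shows that the coordinate equals $(v_j^T\nu_j)B_{j-2}$ after the short step. Before that step it equals
\[
 (v_{j-2}^T\nu_{j-2})B_{j-4}+q_{j-2}^T(\Delta_{j-2}+\Delta_{j-1})B_{j-2}.
\]
Hence, once two cycles have been generated,
\begin{equation}
 \sigma_j=\alpha_jB_{j-2}-\alpha_j'B_{j-4},\qquad
 \ell_j=d_j\sigma_jB_{j-2},\qquad
 B_j=-\chi_jd_jB_{j-2},
 \label{eq:amplitude}
\end{equation}
where $\alpha_j'=v_{j-2}^T\nu_{j-2}>0$ and
\[
 \alpha_j=(\mu_{j-2}-1)\kappa_{j-2}\tau_{j-2}+(1-\kappa_{j-2})\tau_{j-1}>0.
\]
The last inequality uses $\mu_i\ge1$ for even $i$. Nonzero $B_j$ alternate in sign, so that $\sigma_j\ne0$ and $\ell_j>0$.

Two equations remain for long step $i+1$: conjugacy to long step $i$, and the line search equation. Let $a_i$ be the value of $a$ on arrival near $\bar u_i$. For even $i$, its value on departure is $a_i-\sum\sigma_iB_i$, where the sum is over the coordinates of $\hat\xi$. Subtracting $\mu_i$ times the first equation from the second eliminates $\hat s_u$, by~\eqref{eq:hexagon}. It shows that
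\[
 \bigl(a_{i+2}q_{i+2}-\mu_i(a_{i+1}q_{i+1}-a_iq_i)\bigr)^T\Delta_{i+1}
\]
is a quadratic expression in the numbers $B_j$ of the neighboring cycles. By~\eqref{eq:table}, this is the recurrence~\eqref{eq:phase} with a forcing term that depends only on these numbers.

The value $a_{i+2}$ determines $q_{i+2}^T\hat u$ at the new iterate, and the line search equation determines $v_{i+2}^T\hat s_u$. For an iterate near $\bar u_i$, put $\varrho=v_i^T\hat u/\phi_i$. Since $v_{i+1}^T\hat u=q_i^T\hat u+\phi_{i+1}\varrho$, the change in $\varrho$ over any step depends only on the $a_i$ and $B_j$.

Each unknown has been found from an equation with nonzero derivative in that unknown. By the implicit function theorem, each step of~\eqref{eq:cd} is therefore a smooth function of the preceding iterates and $\gamma$ near such a solution.

\step{Step 3: an attracting orbit.}
A \emph{state} is the list of $m+2$ iterates of a cycle whose index is divisible by six. The maps
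\begin{equation}
 (u,\xi)\mapsto(\beta u,\sqrt\beta\,O\xi),\qquad \beta>0,\quad O\text{ orthogonal},
 \label{eq:symmetry}
\end{equation}
multiply the objective by $\beta$ and preserve~\eqref{eq:cd}. We use them to \emph{normalize} a state. We require that $v_0^Tu=1$ at its first iterate, and that the $\xi$ components of its short steps form an upper triangular matrix with positive diagonal.

Let $\Psi$ perform three cycles and then normalize. In the hatted variables, $\Psi$ is smooth up to $\gamma=0$. There, normalization uses $\beta=1/\kappa$ and subtracts a constant from all values of $\varrho$.

First take $\gamma=0$ and all $G_j=0$, so that $\chi_j=h_j$. Choose the $h_j$ so that $h_0d_0\,h_2d_2\,h_4d_4=\kappa^{-1/2}$. For each coordinate, take a nonzero solution of~\eqref{eq:amplitude} with $\sigma_0>0$. Then $B_{j+6}=-\kappa^{-1/2}B_j$, and $\hat\xi$ is multiplied by $-\sqrt\kappa$ every three cycles. The forcing term in~\eqref{eq:phase} is then periodic. Since~\eqref{eq:phase} is stable, there is a periodic solution $(a_i)$. This gives a fixed point of $\Psi$.

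In cycle $j\in\{0,2,4\}$ of this orbit, $q_j^T\hat u$ takes $r+1$ distinct values at the iterates near $\bar u_j$. Choose $G_j$ with
\[
 G_j'=0,\qquad G_j''=-\varepsilon h_j\qquad\text{at these values}.
\]
For small $\varepsilon\in(0,\frac12)$, this is compatible with $\abs{G_j''}\le h_j/2$. The fixed point is unchanged.

We now linearize about it. The relative perturbation of $\chi_j$ is $-\varepsilon$ times that of $\ell_j$. By~\eqref{eq:amplitude}, the relative perturbations $b_j$ of $B_j$ satisfy
\[
 b_j=\bigl(1-\varepsilon(2-\vartheta_j)\bigr)b_{j-2}-\varepsilon\vartheta_jb_{j-4},
 \qquad \vartheta_j=-\alpha_j'B_{j-4}/\sigma_j\in(0,1).
\]
The $\vartheta_j$ are periodic, and the absolute values of the two coefficients sum to $1-2\varepsilon(1-\vartheta_j)<1$. Hence the $b_j$ decay geometrically. The perturbations of the $a_i$ satisfy~\eqref{eq:phase} with geometrically decaying forcing, so they decay too.

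These quantities determine the normalized state. Therefore the derivative of $\Psi$ at the fixed point has spectral radius less than one. By the implicit function theorem, a fixed point $Z_*$ with this property persists for small $\gamma>0$.

Fix such a $\gamma$. Every step of the resulting orbit is a descent step that ends at a nondegenerate minimizer along its line. Every gradient difference has a nonzero $u$ component; for a short step this component is $\gamma\chi_j\ell_jq_j+O(\gamma^2)$.

\step{Step 4: the last variable.}
Let
\[
 F(u,\xi,\zeta)=\psi(u)+\tfrac12\norm\xi^2+\zeta,
\]
and place $Z_*$ in the hyperplane $\zeta=0$. Its $m+1$ pairs are conjugate, so Lemma~\ref{lem:conjugate}(c) gives a positive definite $K$ on $\R^{m+1}$. Put $P_*=\diag(K_{uu},0,0)$.

Extend~\eqref{eq:symmetry} by $\zeta\mapsto\beta\zeta$. The maps
\[
 (u,\xi,\zeta)\mapsto(u,\ \xi+\xi_0,\ \zeta-\xi_0^T\xi+\zeta_0)
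\]
change $F$ only by a constant. A state near $Z_*$ lies in a unique affine hyperplane. We include one of these maps in the normalization, so that this hyperplane becomes $\zeta=\omega^Tu$ for some $\omega\in\R^2$.

Let $\Theta$ perform $3(m+1)$ exact line searches on $F$, with directions $-W_k^TP_*W_kg_k$, and then normalize. We claim that $\Theta$ is smooth near $Z_*$, fixes $Z_*$, and has a derivative there of spectral radius less than one.

Suppose that the $m+1$ pairs preceding step $k$ are conjugate. Let $\pi=(-\omega,\ast,1)$ be normal to their steps, and let $y=y_{k-m-1}$. The vectors $\pi$ and $y$ span the orthogonal complement of the last $m$ steps. By Lemma~\ref{lem:conjugate}(a), $W_kg_k$ lies in this complement. Its $\zeta$ component is one, so
\[
 W_kg_k=\pi+cy
\]
for a scalar $c$. On the orbit of Step 3 we have $\pi=e_\zeta$ and $(W_kg_k)^Ts_k=g_k^Ts_k<0$, so $c\ne0$. Since $y_u\ne0$, the vector $-W_k^TP_*W_kg_k$ is a descent direction. It is orthogonal to the last $m$ gradient differences, and it lies in $\zeta=0$ if the stored steps do. Thus $\Theta$ is smooth near $Z_*$ and agrees with $\Psi$ on conjugate states in $\zeta=0$.

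For a general conjugate state near the orbit, let $\pi'=(-\omega',\ast,1)$ be the normal after step $k$. Then $\pi'-\pi$ is a multiple of $y$. Also $\pi'^TP_*W_kg_k=0$, because $W_k^T$ changes a vector only by a combination of the stored steps. Hence
\[
 \omega'-\omega\in\R y_u,\qquad \omega'^TK_{uu}(cy_u-\omega)=0.
\]
To first order, $\omega'$ is the $K_{uu}$-orthogonal projection of $\omega$ with kernel $\R y_u$. The vectors $y_u$ are not all parallel, so the product of these projections over three cycles has norm less than one in this metric. Normalization does not change $\omega$.

By Lemma~\ref{lem:conjugate}(b), every state in the image of $\Theta$ is conjugate and normalized. On such states, the $(u,\xi)$ part of $\Theta$ is $\Psi+O(\norm\omega)$. In the linearized iteration, $\omega$ therefore decays geometrically, and by Step 3 so does the rest of the state. This proves the claim.

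\step{Step 5: trapping L-BFGS-$m$.}
For small $\eta>0$ take
\[
 f=F+\tfrac\eta2(\norm u^2+\zeta^2),\qquad H^0=\eta^{-1}\diag(K,\eta).
\]
The minimizer is $(0,0,-1/\eta)$, and the minimum value is $-1/(2\eta)$.

We change coordinates after every three cycles. Up to an additive constant, the objective and the initial matrix will always have the form
\[
 F(x)+\tfrac12\norm{Nx}^2,\qquad \eta'^{-1}MM^T.
\]
Initially $N=\sqrt\eta\,\diag(I_2,0,1)$, $M=\diag(K^{1/2},\sqrt\eta)$ and $\eta'=\eta$. The search direction is a positive multiple of
\begin{equation}
 -(W_k^TMM^TW_k+\eta'R_k)g_k.
 \label{eq:direction}
\end{equation}

At each change we first apply the normalization of Step 4 and multiply the objective by its factor $\beta$, which is close to $1/\kappa>1$. The translation creates an additional linear term in $(\xi,\zeta)$. Its coefficients are $O(\norm N^2)$, and its $\zeta$ coefficient is $O(\norm N\norm{Ne_\zeta})$. We absorb it by taking the whole linear part of the objective as the new $\zeta$. No linear term in $u$ arises, because $u$ is never translated or mixed with the other variables.

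As long as the state is near $Z_*$ and $N$ is small, \eqref{eq:invariance} shows that the data change as follows.
\begin{itemize}
\item The number $\eta'$ is divided by $\beta$.
\item The $u$ and $\zeta$ columns of $N$ shrink by a factor close to $\sqrt\kappa$. The $\xi$ columns are rotated and changed by bounded multiples of the $\zeta$ column.
\item The $u$ rows of $M$ are unchanged. The $\xi$ rows are rotated and divided by $\sqrt\beta$. The $\zeta$ row is multiplied by $1+O(\norm{Ne_\zeta})$ and changed by a bounded combination of the $\xi$ rows.
\end{itemize}
Let $E_l$ be the sum of $\eta'$, $\norm N$ and the norms of the $\xi$ and $\zeta$ rows of $M$ after $l$ changes. Then $MM^T=P_*+O(E_l)$. Summing geometric series gives
\begin{equation}
 E_l\le C_1E_{l_0}\qquad(l\ge l_0),
 \label{eq:errors}
\end{equation}
with $C_1$ independent of $l_0$, provided that $E_{l_0}$ is small and the states stay near $Z_*$.

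The minimizers along the search lines are nondegenerate, and $f$ is convex. Hence any step satisfying~\eqref{eq:strong} is within $O(c_2)$ of the exact step. The exact step gives a strict decrease, so it satisfies~\eqref{eq:armijo} if $c_1$ is small. By Step 4, there are a norm and constants $\theta<1$ and $C_2$ such that the successive states obey
\begin{equation}
 \norm{Z_{l+1}-Z_*}\le\theta\norm{Z_l-Z_*}+C_2(E_l+c_2)
 \label{eq:trap}
\end{equation}
whenever $\norm{Z_l-Z_*}$, $E_l$ and $c_2$ are small. By induction, \eqref{eq:errors} and~\eqref{eq:trap} give an $\varepsilon_0>0$ with the following property. If $\norm{Z_{l_0}-Z_*}$, $E_{l_0}$ and $c_2$ are less than $\varepsilon_0$, then all later states stay near $Z_*$.

It remains to enter this region. Start at the first iterate of $Z_*$ with empty memory, use exact steps, and set $\eta=0$ in $f$ and in~\eqref{eq:direction}. By~\eqref{eq:realize}, the first $m+1$ steps produce $Z_*$. By Lemma~\ref{lem:conjugate}(a), the later steps follow the orbit of Step 3. For this run $Z_l=Z_*$ and $E_l\to0$. Fix $l_0$ with $E_{l_0}<\varepsilon_0$.

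The finitely many steps up to this point depend continuously on $\eta$, the starting point and the line search errors. So the three inequalities hold for all sufficiently small $\eta$ and $c_2$, and for all starting points in a neighborhood $\Omega$.

For these runs, in the original coordinates, $f(x_k)-f(x_{k+1})$ and $s_k^Ty_k$ decay geometrically, with bounds independent of $\eta$. Since $\eta\norm{s_k}^2\le s_k^Ty_k$, the iterates converge. Their function values are bounded below independently of $\eta$. Fix $\eta$ so small that this bound exceeds $-1/(2\eta)$. Then the limit is not optimal.

Finally, apply~\eqref{eq:invariance} with the lower triangular Cholesky factor of $H^0$. The method becomes unscaled, and the nonsmooth term still depends only on the first two variables.
\end{proof}

\end{document}
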